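# Minimax learning of first derivative with known smoothness and unknown stationary errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boundary problem; Correlated errors; Equally spaced design; Minimax adaptation; Nonparametric derivative estimation

## Abstract

Data collected at regular times are often correlated in an unknown way. We estimate the first derivative of the mean function when its $r$th derivative is bounded by a known constant $L$ and the errors form an arbitrary strictly stationary sequence with finite variance. For Gaussian errors and interior points, we express the minimax risk, up to a constant factor, as an explicit functional of the spectral measure. A single estimator attains this order without knowing the spectrum, and its risk bound does not need normality. A variant keeps this guarantee and, under independent and identically distributed errors with variance in a prescribed range, has the same asymptotic bias, variance and limit law as the estimator of Wang, Lu, Tong and Liu (2022) with a window of optimal order. Near the boundary an unknown spectrum has a cost, whose exact order we determine. Over Gaussian errors with variance at most $L^2$, the smallest worst-case ratio to the known-covariance minimax risk at distance $\delta\ge 1/n$ from the boundary is of order $\log^{2r-2}(e/\delta)$.

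## 1. Introduction

Suppose that we observe

$$Y_t=m(x_t)+\epsilon_t,\qquad x_t=t/n,\qquad t=1,\dots,n, \tag{1}$$

and wish to learn $\theta=m^{(1)}(x_i)$. The mean function belongs to $\mathcal M=\{m\in C^r(\mathbb R):|m^{(r)}|\le L\}$, where the integer $r\ge2$ and $L>0$ are given. The errors $(\epsilon_t)_{t\in\mathbb Z}$ are strictly stationary, with mean zero, finite variance $\sigma^2$ and spectral measure $F$. Thus $E\epsilon_0\epsilon_t=\int_{[-\pi,\pi]}e^{\iota t\lambda}\,dF(\lambda)$, where $\iota=\sqrt{-1}$. No mixing, ergodicity or spectral density is assumed.

For independent and identically distributed (i.i.d.) errors, Wang et al. [1] regress symmetric difference quotients on a polynomial, building on [2,3]. Their Theorems 1 and 3 give the bias and variance for an odd order $p$ and a window $k$, with $r=p+2$. For $p=1$,

$$\mathrm{Bias}\sim\frac{m^{(3)}(x_i)}{10}\frac{k^2}{n^2},\qquad \mathrm{Var}\sim\frac{3\sigma^2}{2}\frac{n^2}{k^3}, \tag{2}$$

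and their Theorem 2 gives a normal limit. The resulting mean square error (MSE) has order $n^{-2(r-1)/(2r+1)}$. They leave correlated errors as an open problem. Recent refinements of local polynomial methods reduce the bias [4] or adapt to the error distribution [5], also for independent data.

For dependent errors, Hall and Hart [6] found optimal rates for the mean function under long memory, and Johnstone and Silverman [7] studied wavelet thresholding. The closest results on derivatives are those of Beran and Feng [8,9]. They obtained the optimal rate for invertible linear processes whose spectral density behaves like $|\lambda|^{-2d}$ at zero, with $|d|<1/2$. For an arbitrary Gaussian covariance, the theory of Donoho [10] yields a nearly minimax linear estimator, but that estimator depends on the covariance matrix. The recent window selector of Murin and Ercan [11] also takes the covariance as an input.

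We remove both the restriction on the spectrum and the need to know it. There are three findings.

1. At interior points, one estimator is within a constant factor of the Gaussian minimax risk for every spectrum. The constant depends only on $r$, an upper bound on $\sigma/L$ and the distance to the boundary.
2. This can be achieved while retaining the conclusions of [1] for i.i.d. errors, constants included, for a window of optimal order and $\sigma$ in a prescribed range.
3. At distance $\delta$ from the boundary, the factor is at most of order $\log^{2r-2}(e/\delta)$. Over Gaussian errors with $\sigma\le L$, no estimator has a worst-case factor of smaller order.

The construction uses flat-top kernels [12], iterated moving averages [13] and filter sharpening [14]. The selection rule is of Lepski's type [15], with thresholds set by the bias instead of the variance. The idea of using a known derivative bound to adapt to unknown noise comes from robust exact differentiation [16,17], where the noise is bounded and deterministic.

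Section 2 gives the lower bound, the estimator and its risk. Sections 3 and 4 treat interior and boundary points, and Section 5 discusses the limitations. All proofs are in the Appendices.

## 2. Derivative learning with stationary errors

For the target $x_i$, put

$$N=\min(i,n+1-i),\qquad \delta=N/n,\qquad \ell=\log(e/\delta).$$

Write $\mathrm{Risk}(T)=\sup_{m\in\mathcal M}E(T-\theta)^2$. Let $R_i(F)$ be the infimum of $\mathrm{Risk}(T)$ over all estimators when the errors are Gaussian and $F$ is known. The error law may depend on $n$ unless it is called fixed. Unless stated otherwise, the positive constants $c,C$ depend only on $r$ and on the function $\phi$ chosen in Section 2.2.

### 2.1. Lower bound

Define

$$b(k)=L\Big(\frac kn\Big)^{r-1},\qquad V(k)=n^2\int_{|\lambda|\le1/k}\lambda^2\,dF(\lambda),\qquad \Psi_n=\inf_{k\ge1/\pi}\max\{b(k)^2,V(k)\}, \tag{3}$$

and let $k_*$ solve $b(k_*)^2=\Psi_n$. Here $b(k)$ is the order of the bias at window $k$, and $V(k)$ is the variance of an ideal low-pass differentiator.

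**Theorem 1.** *For all $n$, $i$ and $F$, we have $R_i(F)\ge0.3\,\Psi_n$. For non-Gaussian errors, the same bound holds for the risk of every linear estimator.*

The proof is in Appendix A. Table 1 evaluates (3) for several fixed spectra. Seasonal poles or atoms outside a neighborhood of zero do not affect these orders.

**Table 1.** Order of $\Psi_n$ for fixed $F$ and $L$, where $f$ is the spectral density near zero.

| Spectrum near zero | Order of $\Psi_n$ |
|---|---|
| $f\asymp1$ | $n^{-2(r-1)/(2r+1)}$ |
| $f\asymp\lvert\lambda\rvert^{-2d}$, any $d<1/2$ | $n^{-2(r-1)(1-2d)/(2r+1-2d)}$ |
| $f\asymp\exp(-\lvert\lambda\rvert^{-\alpha})$, $\alpha>0$ | $\{(\log n)^{1/\alpha}/n\}^{2r-2}$ |
| No mass | $n^{-2(r-1)}$ |

### 2.2. Two-sided kernel estimators

We say that a linear estimator $\sum_t w_tY_{i+t}$ has *scale* $k$ if, for a constant $C_0$,

$$\sum_tw_t(t/n)^l=1\{l=1\}\quad(0\le l<r),\qquad |w_t|\le \frac{C_0n}{k^2}\Big(1+\frac{|t|}k\Big)^{-r-2}. \tag{4}$$

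By Taylor's theorem and summation, there are $B\ge1$ and $C$, depending on $r$ and $C_0$, such that

$$|\mathrm{Bias}|\le\frac L{r!}\sum_t|w_t||t/n|^r\le B\,b(k),\qquad \sum_t|w_t|\le \frac{Cn}k,\qquad \sum_tw_t^2\le\frac{Cn^2}{k^3}. \tag{5}$$

Fix an even $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put

$$K(u)=\frac1{2\pi}\int\phi(s)e^{-\iota su}ds,\qquad a_{k,t}=-\frac n{k^2}K'(t/k).$$

Fourier inversion gives, for $k\ge1$,

$$\sum_{t\in\mathbb Z}a_{k,t}e^{\iota t\lambda}=\iota n\lambda\,\phi(k\lambda),\qquad|\lambda|\le\pi. \tag{6}$$

These weights have infinite support, so we taper them. For $N\ge r$ and $1\le k\le N$, the *two-sided estimator* with half-width $N$ has weights

$$w_{k,t}=\phi(t/N)\{a_{k,t}+Q_k(t/N)\}, \tag{7}$$

where $Q_k$ is the polynomial of degree less than $r$ that enforces the moment conditions in (4).

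### 2.3. One-sided debiased estimators

Large windows must use the longer side of the record. Let $U_h(z)=(1+z+\dots+z^{h-1})/h$ and $q=\lceil2r\ell\rceil$. For an integer $k\ge1$, define

$$S_k=U_k^{\,r}\,U_{\lceil k/q\rceil}^{\,q},\qquad W_k(z)=\Big\{n\sum_{l=1}^{r-1}\frac{(1-z)^l}l\Big\}\big\{1-(1-S_k(z))^{r-1}\big\}. \tag{8}$$

The degree of $W_k$ is at most $(r^2-1)k$. If $i\ge(n+1)/2$, the *one-sided estimator* weights $Y_{i-t}$ by the coefficient of $z^t$ in $W_k$. Otherwise it weights $Y_{i+t}$ by minus that coefficient. It is available at every design point when $k\le n/(2r^2)$.

**Theorem 2.** *Under model (1), both estimators have scale $k$, with $C_0$ depending only on $r$ and $\phi$. Hence their absolute bias is at most $B\,b(k)$. The variance of the two-sided estimator is at most*

$$2V(k)+C(k/N)^{2r}n^2\int\lambda^2\min\{1,(N|\lambda|)^{-2r}\}\,dF, \tag{9}$$

*and the variance of the one-sided estimator is at most*

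$$Cn^2\int\lambda^2\min\{1,(k|\lambda|)^{-2r}\}\,\min\Big\{1,\frac{\pi q}{k|\lambda|}\Big\}^{2q}dF. \tag{10}$$

The proof is in Appendix B.

### 2.4. Selection of the tuning parameter

Let $n\ge2r^2$ and $J=\lfloor\log_2\{n/(2r^2)\}\rfloor$. For $0\le j\le J$, let $T_j$ be the estimator with $k=2^j$, two-sided if $2^j\le N^2/n$ and one-sided otherwise. Put $\beta_j=B\,b(2^j)$ and

$$\hat\jmath=\min\big\{0\le j\le J:\ |T_l-T_{l+1}|\le2(\beta_l+\beta_{l+1})\text{ for all }j\le l<J\big\},\qquad \hat\theta=T_{\hat\jmath}. \tag{11}$$

The rule starts from the largest window and halves it until the next change is too large to be explained by bias. It uses neither $\sigma$ nor $F$.

**Theorem 3.** *Under model (1), for all $n\ge2r^2$ and $1\le i\le n$,*

$$\mathrm{Risk}(\hat\theta)\le C(1+\sigma^2/L^2)\,\ell^{\,2r-2}\,\Psi_n. \tag{12}$$

*If $F$ and $L$ are fixed and $\int_{|\lambda|\le u}\lambda^2dF\asymp u^\gamma$ as $u\to0$, with $2<\gamma<2r$, then $\mathrm{Risk}(\hat\theta)=O(\Psi_n)$ uniformly in $i$.*

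The proof is in Appendix C. The second statement covers i.i.d. errors and all memory parameters $|d|<1/2$, with no logarithm even at the end points.

## 3. Derivative learning for interior points

In this section $\delta\ge\delta_0$ for a fixed $\delta_0>0$.

### 3.1. Optimality for every spectrum

Since $\ell$ is now bounded, Theorems 1 and 3 give, for Gaussian errors,

$$0.3\,\Psi_n\le R_i(F)\le \mathrm{Risk}(\hat\theta)\le C_{r,\delta_0}(1+\sigma^2/L^2)\Psi_n. \tag{13}$$

For other strictly stationary errors, $\hat\theta$ is within a factor of the same order of the best linear estimator that knows $F$.

Retuning the estimator of [1] does not achieve this. Take $p=1$ and $\epsilon_t=u_t-u_{t-1}$, with $u_t$ i.i.d. standard normal. The weights are $w_t=nt/\sum_{|s|\le k}s^2$ for $|t|\le k$. The coefficient of $u_{i+k}$ shows that the variance is at least $w_k^2\ge n^2/(4k^4)$. The bias at $m(x)=Lx^3/6$ is at least $Lk^2/(10n^2)$. The risk is therefore at least $L/(10n)$ for every $k$, whereas $\Psi_n\asymp n^{-4/3}$.

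### 3.2. Retaining the bias, variance and normal limit

Let $T^0$ be a linear estimator of scale $k_0\sim c_0n^{2r/(2r+1)}$, with $c_0>0$ and weights supported on $|t|\le k_0$. The estimator of [1] with $p=r-2$ is an example. Its weights satisfy the moment conditions, and they equal $nk_0^{-2}$ times an odd polynomial in $t/k_0$ with bounded coefficients.

Let $M=\lfloor N/4\rfloor$. For $|s|\le2M$, compute at $x_{i+s}$ the estimate $T^0_s$ and the two-sided estimates $T_{j,s}$ with half-width $2M$ and $k=2^j$, for $0\le j\le J'=\lfloor\log_2(2M)\rfloor$. Let $\hat\theta_s$ be selected from the $T_{j,s}$ by (11), with $J'$ in place of $J$. Write $\|y\|_M^2=(4M+1)^{-1}\sum_{|s|\le2M}y_s^2$.

For an integer $A\ge1$, put $j_0=\lceil\log_2k_0\rceil$, $j_1=j_0-A$ and

$$\mathcal E=\big\{\|T^0-\hat\theta\|_M\le2^Ab(k_0),\quad \|T_{j_1}-T_{j_1+1}\|_M>2(\beta_{j_1}+\beta_{j_1+1})\big\}.$$

The first condition checks that $T^0$ is not too noisy, and the second that its window is not too large. Define $\tilde\theta=T^0_0$ on $\mathcal E$ and $\tilde\theta=\hat\theta_0$ otherwise. This is well defined for $n\ge n_0$, where $n_0$ does not depend on the error law.

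**Theorem 4.** *Let model (1) hold with $\delta\ge\delta_0$ and $n\ge n_0$.*

*(a) For every strictly stationary error sequence, $\mathrm{Risk}(\tilde\theta)\le C(1+\sigma^2/L^2)\Psi_n$, where $C$ also depends on $\delta_0$, $A$ and the constant $C_0$ of $T^0$.*

*(b) Fix $L$ and $0<\sigma_1\le\sigma_2$. If $A$ is a sufficiently large constant, then for i.i.d. errors with any fixed law having $\sigma\in[\sigma_1,\sigma_2]$,*

$$\inf_{m\in\mathcal M}P(\tilde\theta=T^0_0)\to1,\qquad \sup_{m\in\mathcal M}E(\tilde\theta-T^0_0)^2=o\big(n^{-2(r-1)/(2r+1)}\big).$$

The proof is in Appendix D. When $T^0$ is the estimator of [1], part (b) transfers their Theorems 1–3 with $k=k_0$ to $\tilde\theta$, including the constants in (2). Part (a) shows that the same estimator attains the order $\Psi_n$ when independence fails.

## 4. Derivative learning for boundary points

At the end points, the factor in (12) has order $(\log n)^{2r-2}$. To decide whether it is needed, define the cost of not knowing the spectrum by

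$$\Pi_{n,i}=\inf_T\ \sup_{F:\ \sigma\le L}\ \frac{\mathrm{Risk}(T)}{R_i(F)}.$$

Here the errors are Gaussian, and $T$ may depend on $n,i,r,L$ but not on $F$.

**Theorem 5.** *For all $L>0$, $n\ge2r^2$ and $1\le i\le n$,*

$$c\,\log^{2r-2}(e/\delta)\le\Pi_{n,i}\le C\,\log^{2r-2}(e/\delta).$$

The upper bound follows from Theorems 1 and 3, and the lower bound is proved in Appendix E. For $r=3$, as in (2), the cost is bounded in the middle of the record and has order $(\log n)^4$ at its ends.

The lower bound uses errors that obey a linear recursion whose span is slightly shorter than the record. A statistician who knows the recursion can estimate the noise at earlier points, where two-sided filtering works, and carry it forward to the boundary. The recursion has more unknown coefficients than observed repetitions, so the data do not reveal it. These spectra depend on $n$ and $i$.

## 5. Discussion

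At interior points, the order of the Gaussian minimax risk depends on the spectrum only through $V$, and an unknown spectrum costs a constant factor. Towards the boundary, the worst-case cost grows as the power of the logarithm given in Theorem 5.

The estimators need $r$ and $L$, and the constants in (13) are not sharp. Optimality among all estimators is proved for Gaussian errors only, since nonlinear methods can exploit other error laws. We have not studied finite-sample performance numerically. It remains open whether the lower bound of Theorem 5 has an analogue for spectra that do not change with $n$.

## Appendix A. Proof of Theorem 1

Since $b$ is continuous and increasing and $V$ is nonincreasing, (3) implies

$$V(k)\le\Psi_n\ \ (k>k_*),\qquad V(k)\ge\Psi_n\ \ (1/\pi\le k<k_*). \tag{A.1}$$

Suppose that $g\in\mathcal M$ satisfies

$$\Big|\sum_tu_tg(x_t)\Big|^2\le\mathrm{Var}\Big(\sum_tu_t\epsilon_t\Big)\qquad\text{for all }u\in\mathbb R^n. \tag{A.2}$$

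Then $(g(x_t))_t=\Sigma^{1/2}z$ with $\|z\|\le1$, where $\Sigma$ is the error covariance matrix. The laws $P_\pm$ of the data under $\pm g$ are images of $N(\pm z,I)$, so $\int\min(dP_+,dP_-)\ge2\Phi(-1)>0.3$. Since $(T-a)^2+(T+a)^2\ge2a^2$, we obtain $R_i(F)\ge0.3\,g'(x_i)^2$.

If $k_*=1/\pi$, take $g(x)=L(\pi n)^{-r}\sin\{\pi n(x-x_i)\}$. It vanishes on the design, and $g'(x_i)=b(k_*)$.

Otherwise, let $1/\pi\le k<k_*$ and take

$$g(x)=\frac{b(k)}{V(k)}\int_{|\lambda|\le1/k}n\lambda\sin\{n\lambda(x-x_i)\}\,dF(\lambda).$$

Then $g'(x_i)=b(k)$ and $|g^{(r)}|\le b(k)(n/k)^{r-1}=L$. The Cauchy–Schwarz inequality and $b(k)^2\le V(k)$ give (A.2). Now let $k\uparrow k_*$.

The last assertion holds because the risk of a linear estimator depends on the errors only through $F$. ∎

## Appendix B. Proof of Theorem 2

**Two-sided estimator.** Differentiating (6) at zero shows that $a_{k,t}$ satisfies the moment conditions. Put $\eta=k/N$ and $d_{k,t}=w_{k,t}-a_{k,t}$. Then

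$$d_{k,t}=nN^{-2}(f_\eta+\phi\tilde Q)(t/N),\qquad f_\eta(u)=\{1-\phi(u)\}\eta^{-2}K'(u/\eta),\qquad\tilde Q=N^2Q_k/n.$$

The function $K$ is Schwartz and $f_\eta$ vanishes on $[-1/2,1/2]$. Hence, for each integer $\mu\ge r$,

$$|f_\eta^{(s)}(u)|\le C_\mu\eta^\mu(1+|u|)^{-r-2},\qquad 0\le s\le r. \tag{B.1}$$

The moment conditions say that $\sum_td_{k,t}(t/N)^l=0$ for $l<r$. This is a linear system for the coefficients of $\tilde Q$, with matrix $\big(N^{-1}\sum_t\phi(t/N)(t/N)^{l+l'}\big)$ and a right side of size $O(\eta^\mu)$.

The matrix is positive definite for $N\ge r$, since $\phi(t/N)=1$ for at least $r$ integers. It converges to a positive definite limit, so its inverse is uniformly bounded. Thus $Q_k$ exists, and $f_\eta+\phi\tilde Q$ also obeys (B.1). In particular,

$$|d_{k,t}|\le C_\mu\eta^\mu nN^{-2}(1+|t|/N)^{-r-2}. \tag{B.2}$$

Because $1+|t|/N\ge\eta(1+|t|/k)$, this proves (4).

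Let $D(\lambda)=\sum_td_{k,t}e^{\iota t\lambda}$. From $D(0)=0$ and (B.2), $|D(\lambda)|\le C\eta^rn|\lambda|$. Summing by parts $r-1$ times and using the derivative bounds gives $|1-e^{\iota\lambda}|^{r-1}|D(\lambda)|\le C\eta^rnN^{-r}$. Therefore

$$|D(\lambda)|\le C\eta^rn|\lambda|\min\{1,(N|\lambda|)^{-r}\}. \tag{B.3}$$

Together with (6), this proves (9).

**One-sided estimator.** Read $z$ as the backward shift. The first factor of $W_k$ is Newton's formula, which differentiates polynomials of degree less than $r$ exactly. Since $S_k(1)=1$, the operator $(1-S_k)^{r-1}$ annihilates the resulting derivative. This gives the moment conditions.

Next, $W_k$ is the product of $n(1-z)U_k^2=(n/k)(1-z^k)U_k$ and a polynomial whose absolute coefficients sum to at most $C$. This constant does not depend on $q$, since each $U_h$ has nonnegative coefficients summing to one. The coefficients of $W_k$ are thus $O(n/k^2)$, and the degree bound gives (4).

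Finally, $|W_k(e^{\iota\lambda})|\le Cn|\lambda||S_k(e^{\iota\lambda})|$ and $|U_h(e^{\iota\lambda})|\le\min\{1,\pi/(h|\lambda|)\}$. These yield (10). ∎

## Appendix C. Proof of Theorem 3

**Step 1: a pathwise inequality.** Let $\xi_l=T_l-ET_l$ and $\xi_j^*=\max_{j\le l\le J}|\xi_l|$. These variables do not depend on $m$. For every $j$,

$$|\hat\theta-\theta|\le7\beta_j+3\xi_j^*. \tag{C.1}$$

If $\hat\jmath\le j$, this follows from $|T_{\hat\jmath}-T_j|\le2\sum_{l<j}(\beta_l+\beta_{l+1})\le6\beta_j$. If $\hat\jmath>j$, the comparison in (11) fails at $l=\hat\jmath-1$, so $|\xi_l|+|\xi_{l+1}|>\beta_{\hat\jmath}$. The error is then at most $\beta_{\hat\jmath}+|\xi_{\hat\jmath}|\le3\xi_j^*$.

Put $\kappa=2k_*$ and $\varsigma=\sigma^2/L^2$. By (A.1), $V(\kappa)\le\Psi_n$. Also, for any $h>0$,

$$n^2\int_{|\lambda|>1/\kappa}\lambda^2(h|\lambda|)^{-2r}dF\le\sigma^2(n/h)^{2r}(\kappa/n)^{2r-2}\le C(n/h)^{2r}\varsigma\Psi_n. \tag{C.2}$$

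**Step 2: two-sided levels.** Suppose that $2^j\ge\kappa$. Put $\bar\xi_l=\sum_ta_{2^l,t}\epsilon_{i+t}$ and $X_s=\sum_ta_{2^j,t}\epsilon_{i+s+t}$. The sequence $(X_s)$ is strictly stationary, and $EX_0^2\le V(2^j)\le\Psi_n$.

For $l>j$ we have $\phi(2^l\lambda)\phi(2^j\lambda)=\phi(2^l\lambda)$, so $\bar\xi_l=\sum_s2^{-l}K(s/2^l)X_s$. Since $|K(u)|\le C(1+|u|)^{-2}$,

$$\sup_{l\ge j}|\bar\xi_l|\le C\sup_{h\ge0}\frac1{2h+1}\sum_{|s|\le h}|X_s|.$$

Wiener's dominated ergodic theorem [18, Section 1.6] states that every strictly stationary sequence satisfies $E\sup_{h\ge1}(h^{-1}\sum_{s=0}^{h-1}|X_s|)^2\le4EX_0^2$. Applying it in both time directions gives $E\sup_{l\ge j}\bar\xi_l^2\le C\Psi_n$.

By (B.3) and (C.2), $E(\xi_l-\bar\xi_l)^2\le C\{(2^l/N)^{2r}+(2^ln/N^2)^{2r}\varsigma\}\Psi_n$. Summing over two-sided levels with $2^j\le2^l\le\bar k\le N$, we find

$$E\max_l\xi_l^2\le C\{1+(\bar kn/N^2)^{2r}\varsigma\}\Psi_n. \tag{C.3}$$

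For the rule (11) we may take $\bar k=N^2/n$, and the bound becomes $C(1+\varsigma)\Psi_n$.

**Step 3: one-sided levels.** Suppose that $2^j\ge e\pi q\kappa$. For $l\ge j$, (10) and (C.2) give

$$E\xi_l^2\le C\{1+e^{-2q}(n/2^l)^{2r}\varsigma\}\Psi_n.$$

These levels satisfy $n\delta^2<2^l\le n$. So there are at most $3\ell$ of them, and $\sum_l(n/2^l)^{2r}\le2\delta^{-4r}\le2e^{2q}$. Their variances sum to at most $C(\ell+\varsigma)\Psi_n$.

**Step 4: conclusion.** If $e\pi q\kappa\le2^J$, take the smallest $j$ with $2^j\ge e\pi q\kappa$. Then $\beta_j^2\le C\ell^{2r-2}\Psi_n$, and Steps 1–3 prove (12). Otherwise take $j=J$. Again $\beta_J^2\le C\ell^{2r-2}\Psi_n$. Since $2^J\asymp n$, (5) gives $E\xi_J^2\le C\sigma^2\le C\varsigma\beta_J^2$, and (12) follows.

For the second statement, both (9) and (10) are at most $Cn^2\int\lambda^2\min\{1,(k|\lambda|)^{-2r}\}dF$. Splitting into dyadic bands shows that this is $O(n^2k^{-\gamma})$ when $\gamma<2r$. Here $k_*\asymp n^{2r/(2r-2+\gamma)}=o(n)$. Apply (C.1) with $2^j\asymp k_*$ and sum the variances over $l\ge j$. ∎

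## Appendix D. Proof of Theorem 4

Let $\xi^0_s$ and $\xi_{l,s}$ be the noise parts of $T^0_s$ and $T_{l,s}$. As functions of the errors, they are defined for all $s\in\mathbb Z$ and are jointly stationary. Keep $\kappa$ and $\varsigma$ from Appendix C.

**Part (a).** Let $j$ be the smallest level with $2^j\ge\kappa$, or $j=J'$ if there is none. Put $Z_s=7\beta_j+3\max_{l\ge j}|\xi_{l,s}|$. By (C.1), $|\hat\theta_s-m'(x_{i+s})|\le Z_s$. Moreover, $EZ_0^2\le C(1+\varsigma)\Psi_n$. This follows from (C.3) with $N$ and $\bar k$ both replaced by $2M\asymp n$. If $2^{J'}<\kappa$, it follows instead from the second case of Step 4 in Appendix C.

On $\mathcal E$, the second condition gives $\|\xi_{j_1}-\xi_{j_1+1}\|_M>\beta_{j_1}$. If $j_1\ge j$, this implies $\beta_{j_1}\le\|Z\|_M$, and the same inequality is immediate if $j_1<j$. Hence $b(k_0)\le C\|Z\|_M$ on $\mathcal E$.

Let $B_0b(k_0)$ bound the bias of $T^0$, and put $\zeta_s=|\xi_s^0|+B_0b(k_0)$. The first condition in $\mathcal E$ and the triangle inequality now give $\|\zeta\|_M\le C_1\|Z\|_M$. Thus $\mathcal E\subset\mathcal G_0$, where

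$$\mathcal G_s=\Big\{\sum_{|t-s|\le2M}\zeta_t^2\le C_1^2\sum_{|t-s|\le2M}Z_t^2\Big\}.$$

If $\mathcal G_s$ occurs for some $|s|\le M$, then $\sum_{|t|\le M}\zeta_t^2\le C_1^2\sum_{|t|\le3M}Z_t^2$. Averaging over shifts, as in the mass transport principle, gives

$$(2M+1)E[\zeta_0^21_{\mathcal G_0}]=E\sum_{|s|\le M}\zeta_s^21_{\mathcal G_s}\le C_1^2(6M+1)EZ_0^2.$$

Since $(\tilde\theta-\theta)^2\le\zeta_0^21_{\mathcal G_0}+Z_0^2$, part (a) follows.

**Part (b).** Let $\mathbf Q_n$ be positive semidefinite matrices with bounded trace. For i.i.d. errors with a fixed law, we use two facts.

- The variables $\epsilon^T\mathbf Q_n\epsilon$ are uniformly integrable.
- If $\|\mathbf Q_n\|_{\rm op}\to0$, then $\epsilon^T\mathbf Q_n\epsilon-\sigma^2\,\mathrm{tr}\,\mathbf Q_n\to0$ in probability.

To see them, truncate and center the errors so that the remainder has variance at most $\varepsilon^2$. By Cauchy–Schwarz, the quadratic form changes by $O(\varepsilon)$ in $L^1$. The truncated form has variance at most $C_\varepsilon\|\mathbf Q_n\|_{\rm op}\mathrm{tr}\,\mathbf Q_n$. Both facts follow on letting $\varepsilon\to0$.

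For a filter $w$, the squared norm $\|\cdot\|_M^2$ of its noise is a quadratic form with trace $\sum w_t^2$ and operator norm at most $(\sum|w_t|)^2/(4M+1)$. Note that $b(k_0)^2\asymp n^2/k_0^3$. By (5), the form

$$b(k_0)^{-2}\Big\{\|\xi^0\|_M^2+\sum_{l\ge j_0}\|\xi_l\|_M^2\Big\}$$

has bounded trace and operator norm $O(k_0/n)$. By (C.1) at level $j_0$, it follows that $\|T^0-\hat\theta\|_M\le C_2b(k_0)$ with probability tending to one. The constant $C_2$ does not depend on $A$ and is uniform over $\sigma\le\sigma_2$.

Next let $k=2^{j_1}$. By (6), Parseval's identity and (B.2), $\sum_t(w_{k,t}-w_{2k,t})^2\sim cn^2/k^3$. So, with probability tending to one,

$$\|\xi_{j_1}-\xi_{j_1+1}\|_M^2\ge c\,\sigma_1^2\,8^An^2/k_0^3.$$

For large $A$, this exceeds $9(\beta_{j_1}+\beta_{j_1+1})^2$, and also $2^A\ge C_2$. Hence $\mathcal E$ contains an event $\mathcal E_0$ that does not depend on $m$ and has probability tending to one.

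Finally,

$$(\tilde\theta-T_0^0)^2\le C\Big\{b(k_0)^2+(\xi_0^0)^2+\sum_{l\ge j_0}\xi_{l,0}^2\Big\}1_{\mathcal E_0^c}.$$

Uniform integrability shows that the expectation is $o(b(k_0)^2)$. ∎

## Appendix E. Proof of the lower bound in Theorem 5

By scaling and reflection, take $L=1$ and $i\ge(n+1)/2$. Put $H=1/\delta$. Since $\Pi_{n,i}\ge1$, we may assume that $H$ exceeds a constant depending on $r$. All $o(1)$ terms refer to $H\to\infty$, uniformly in $N$. On the time scale $u=Hx=t/N$, the design lies in $(0,H]$ and the target is $u_0=i/N\in(H-1,H]$.

Fix an integer $A_0\ge4$ with $16r\log_2(64eA_0)\le A_0$, and set

$$a=2\lceil r\log_2H\rceil,\quad \Delta=16a,\quad \rho=\lfloor a/A_0\rfloor,\quad G=\lfloor H^{1/8}\rfloor,\quad\tau=H^{-3/2}.$$

For large $H$,

$$\rho\asymp\log H,\qquad 2^{A_0(\rho-r)}\ge H^r,\qquad(2e\Delta/\rho)^\rho\le H^{1/4}. \tag{E.1}$$

Let $I=\mathbb Z\cap(-\Delta,H+\Delta)$. Denote its last $G$ elements by $I_1$ and the others by $I_0$. Put $P=|I_0|$ and $\mathcal H=\{G,2G,\dots,4G^2\}$.

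**Step 1: a family of stationary errors.** Let $\alpha=(\alpha_h)_{h\in\mathcal H}$ satisfy $\|\alpha\|_1\le1/H$. Draw $(v_1,\dots,v_P)$ from the stationary Gaussian autoregression with coefficients $\alpha_h$ and unit innovation variance.

By time reversibility, $v_1-\sum_h\alpha_hv_{1+h}$ is standard normal and independent of $(v_2,\dots,v_P)$. Use it as the innovation for $v_{P+1}$. The resulting map $(v_1,\dots,v_P)\mapsto(v_2,\dots,v_{P+1})$ is linear and invertible, and it preserves the law. Iterating it in both directions gives a stationary Gaussian sequence with $Ev_s^2\le2$ and

$$v_s=v_{s-P}+\sum_{h\in\mathcal H}\alpha_h(v_{s-h}-v_{s-P+h}),\qquad s\in\mathbb Z. \tag{E.2}$$

This is the classical singular extension whose partial autocorrelation at lag $P$ equals one.

Define

$$K_1(u)=c_a\Big\{\frac{\sin(u/(2a))}{u/(2a)}\Big\}^a,\qquad\text{with }\int K_1=1.$$

This kernel is even and nonnegative, and its Fourier transform is supported in $[-1/2,1/2]$. Poisson summation gives $\sum_sK_1(u-s)=1$. Hence $c_a\le1$ and $K_1(u)\le(2a/|u|)^a$.

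Write $\nabla f(u)=f(u)-f(u-1)$, and let $\chi_r$ be the $r$-fold convolution of $1_{[0,1]}$. Put $K_2=\nabla^{\rho-r}(K_1*\chi_r)$, so that

$$K_2^{(r)}=\nabla^\rho K_1,\qquad|\widehat K_2(\omega)|\le|\omega|^{\rho-r}1\{|\omega|\le1/2\}. \tag{E.3}$$

Let $X(u)=\sum_sv_sK_2(u-s)$. For $|\omega|\le\pi$, Poisson summation gives $\sum_se^{\iota s\omega}K_2(u-s)=\widehat K_2(\omega)e^{\iota u\omega}$. So $X$ is a stationary Gaussian process on $\mathbb R$, whose spectral measure is $|\widehat K_2|^2$ times that of $v$.

Let $Z$ be an independent Ornstein–Uhlenbeck process with covariance $e^{-|u|}$, and set

$$\epsilon_t=X(t/N)+H^{-r}Z(t/N).$$

These errors are stationary and Gaussian, with variance at most $2\cdot4^{r-\rho}+H^{-2r}\le1$. Call their spectral measure $F_\alpha$.

**Step 2: the risk when $\alpha$ is known.** By (E.2), $X(u)=\sum_hc_hX(u-h)$, where $\sum|c_h|\le2$ and the lags are integers in $[G,P]$. Since $P\le H+2\Delta-G$, each $u_0-h$ lies in $[G/2,H-G/2]$.

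At a design index $t$, let $T^{\rm os}_t$ be the backward one-sided estimator with $k=N$. Let $T^{\rm ts}_t$ be the two-sided estimator with $k=2^{A_0}N$ and half-width $N\lfloor G/2\rfloor$. Consider

$$T^{\rm os}_i-\sum_hc_h\big(T^{\rm os}_{i-hN}-T^{\rm ts}_{i-hN}\big).$$

It uses only observed data, and its bias is $O(H^{1-r})$ by (5). Its noise has four parts.

- The contributions of $X$ to the one-sided terms cancel exactly.
- The contribution of $X$ through the ideal weights (6) has standard deviation at most $CH2^{-A_0(\rho-r)}\le CH^{1-r}$, by (E.3) and (E.1).
- The contribution of $X$ through the corrections $d_{k,t}$ has standard deviation $O(H^{1-r})$, by (B.2) with $\mu=8r$ and $\eta=O(H^{-1/8})$.
- The contribution of $H^{-r}Z$ has standard deviation $O(H^{1-r})$, since the absolute weights sum to $O(H)$.

Therefore, uniformly in $\alpha$,

$$R_i(F_\alpha)\le CH^{2-2r}. \tag{E.4}$$

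**Step 3: an alternative mean function.** Let $s_0=\lfloor u_0\rfloor-\rho$. Put $\nu_s=H^{-r}\binom{s-s_0+\rho}{\rho}$ for $s\ge s_0$ and $\nu_s=0$ otherwise, and let $g(u)=\sum_s\nu_sK_2(u-s)$.

Since $a>\rho+r+1$, this series and its first $r$ derivatives converge locally uniformly and vanish as $u\to-\infty$. We have $(\nabla^\rho\nu)_s=H^{-r}1\{s\ge s_0\}$, so (E.3) gives

$$g^{(r)}(u)=H^{-r}\sum_{s\ge s_0}K_1(u-s)\in[0,H^{-r}].$$

Thus $m_1(x)=g(Hx)$ belongs to $\mathcal M$. For $u\ge s_0$,

$$\int_{u-1}^ug^{(r)}=H^{-r}\int_{-\infty}^{u-s_0}K_1\ge H^{-r}/2.$$

Restricting the next integral to $[s_0,s_0+\lfloor\rho/2\rfloor]$, we obtain

$$m_1'(x_i)=H\int_{-\infty}^{u_0}\frac{(u_0-u)^{r-2}}{(r-2)!}g^{(r)}(u)\,du\ge c\,\rho^{r-1}H^{1-r}. \tag{E.5}$$

If $y\ge\Delta$ and $s\le H+y$, then $s-s_0+\rho\le2y$. By (E.1),

$$\nu_s\le H^{-r}(2ey/\rho)^\rho\le H^{-r+1/4}(y/\Delta)^\rho. \tag{E.6}$$

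The restriction $\nu_I$ is supported in $I_1$ and has $O(\log H)$ nonzero entries. Since $r\ge2$, (E.6) gives $\|\nu_I\|_2=o(\tau)$.

**Step 4: an unknown $\alpha$ hides the shift $\nu_I$.** Draw $\alpha$ from $N(0,\tau^2I_{4G})$ conditioned on $\|\alpha\|_1\le1/H$. By Markov's inequality, the conditioning event has probability at least $1-4G\tau H=1-o(1)$.

Given $\alpha$, the vector $v_{I_0}$ has the autoregressive law. The eigenvalues of its covariance matrix lie between $(1+1/H)^{-2}$ and $(1-1/H)^{-2}$. Its Kullback–Leibler divergence from $N(0,I_P)$ is therefore $O(P/H^2)=o(1)$. So the law of $(\alpha,v_{I_0})$ is within $o(1)$ in total variation of $N(0,\tau^2I_{4G})\otimes N(0,I_P)$.

By (E.2),

$$v_{I_1}=v_{I_1-P}+\mathbf M\alpha,\qquad \mathbf M_{s,h}=v_{s-h}-v_{s-P+h}\quad(s\in I_1,\ h\in\mathcal H).$$

All indices on the right lie in $I_0$, and the $8G^2$ indices occurring in $\mathbf M$ are distinct. Under the product law, $\mathbf M/\sqrt2$ is thus a $G\times4G$ matrix of independent standard normal entries. For such a matrix, the smallest singular value is below $\sqrt{4G}-\sqrt G-x$ with probability at most $e^{-x^2/2}$ [19, Theorem II.13].

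Under the product law, with probability $1-o(1)$, the vector $v_{I_1}$ given $v_{I_0}$ is therefore Gaussian with covariance at least $\tau^2I_G$. A shift of norm $o(\tau)$ changes this law by $o(1)$. Returning to the original mixture, the laws of $v_I$ and $v_I+\nu_I$ differ by $o(1)$ in total variation. Hence two copies $v,v'$ of the mixed sequence can be coupled so that $v_I=v'_I+\nu_I$ with probability $1-o(1)$.

**Step 5: passing to the data.** Let $X^\dagger$ be the process built from $v'$. On the coupling event,

$$g+X^\dagger-X=\Xi,\qquad \Xi(u)=\sum_{s\notin I}(v_s'+\nu_s-v_s)K_2(u-s).$$

Let $s\notin I$ be at distance $y\ge\Delta$ from $[0,H]$. The function $\nabla^{\rho-r}\chi_r$ is supported in $[0,\rho]$, and its $L^1$ norm plus that of its derivative is at most $2^\rho$. Hence, for $u\in[0,H]$,

$$|K_2(u-s)|+|K_2'(u-s)|\le2^\rho(4a/y)^a\le2^{-a}(\Delta/y)^a.$$

Using (E.6), $Ev_s^2\le2$ and $2^{-a}\le H^{-2r}$, we obtain

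$$E\sup_{[0,H]}(|\Xi|+|\Xi'|)\le C\Delta H^{-2r}.$$

By Girsanov's theorem, shifting $Z$ on $[0,H]$ by a $C^1$ function $f$ gives Kullback–Leibler divergence $\frac12f(0)^2+\frac14\int_0^H(f+f')^2$. Apply this conditionally on $(v,v')$ with $f=H^r\Xi$, and use Pinsker's inequality. The mixture laws of the data under $m=0$ and $m=m_1$ then differ in total variation by at most

$$o(1)+C\Delta H^{1/2-r}=o(1).$$

For any estimator $T$, the MSE averaged over the two mean functions and the prior on $\alpha$ is consequently at least $\{1-o(1)\}m_1'(x_i)^2/4$. By (E.5), some $\alpha$ with $\|\alpha\|_1\le1/H$ has $\mathrm{Risk}(T)\ge c\rho^{2r-2}H^{2-2r}$. Dividing by (E.4) and using $\rho\asymp\ell$ completes the proof. ∎
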